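# Trading Audits for Score Updates: The Minimax Human Workload of FPR-Safe Out-of-Distribution Detection over Finite Score Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors with a human in the loop send flagged inputs to an expert and audit a random fraction of the rest. ASAT (Yamada et al., 2026) uses these labels to update its scoring function and threshold while aiming to keep the false positive rate (FPR) below $\alpha$ at all times. We determine, up to universal constants, how much human work this design requires in the worst case. Consider a stationary stream of known length $T$, an OOD rate known to lie in $[\gamma_0,2\gamma_0]$, at most $e^d$ score–threshold rules, and at most $U$ changes of the deployed score. With probability $1-\delta$, the FPR of the outputs, after audits, must never exceed $\alpha$. Let $N=\alpha\gamma_0T$. The minimax excess fraction of inputs sent to the expert has order

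$$\min\Big\{1,\ \Big(\frac{\log(1/\delta)}{N}\Big)^{1/3}+\Big(\frac dN\Big)^{1/2}+\Big(\frac{d}{UN}\Big)^{1/3}\Big\}.$$

This holds for $\alpha,\gamma_0\le1/4$, $\delta\le1/16$, $d\ge2$ and $U\ge1$, with at most $N^{2/3}/(\alpha\gamma_0)^2$ offline in-distribution samples. Score updates can therefore replace the audits spent on learning, but not those spent on safety. They stop improving the rate at $U\asymp\min\{d/\log(1/\delta),\sqrt{N/d}\}$. The matching algorithm enumerates the class.

## 1 Introduction

A deployed classifier meets inputs unlike its in-distribution (ID) training data, and in safety-critical use these out-of-distribution (OOD) inputs should reach a human expert. A detector scores each input and flags it when the score falls below a threshold. Its false positive rate (FPR) is the fraction of OOD inputs that it lets through.

The expert's answers can also improve the detector. Vishwakarma et al. (2024) use them to adapt the threshold of a fixed score. ASAT (Yamada et al., 2026) additionally retrains the score from time to time. Both methods audit unflagged inputs with a constant probability $p$, because flagged inputs alone do not show what is being missed. ASAT aims to minimize human intervention, but its analysis concerns only the FPR. This leaves two questions.

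**1) Cost of Learning the Score.** Every audit takes expert time. If audits must also support a search over a large class of scores, the size of the class could multiply the cost of safety.

**2) Value of an Update.** The number of updates enters ASAT's confidence bound only as a penalty. Yet its authors observe better convergence with more frequent updates, and they leave the study of update frequency open.

> **Goal:** Find the least human workload that any method of this design can achieve under FPR control, as a function of the size of the score class and the number of score updates.

**Our Contribution.** We answer this for stationary streams, in the worst case over finite classes. We assume a known horizon and an OOD rate known within a factor of two, and we measure the FPR after audits. Section 2 gives the parameter ranges.

1. We prove a lower bound for every safe method that deploys one score at a time and audits uniformly, when the offline ID sample is not too large. It allows any training procedure, any reuse of data, and any schedule of thresholds and audit rates. With $U$ updates, the excess workload is at least of order $\min\{1,(d/UN)^{1/3}\}$.
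2. We give an algorithm, PANEL, that matches the full lower bound with no logarithmic loss in any parameter. It rotates through nearly optimal scores that flag different inputs, so that one score collects the labels another would miss.
3. We deduce that, with enough updates, the costs of safety and of learning add rather than multiply. The number of updates needed first rises and then falls with the size of the class.

| Deployment | Minimax excess workload (constant $\delta$, capped at 1) |
|---|---|
| One score update, uniform audits | $(d/N)^{1/3}$ |
| $U$ score updates, uniform audits | $N^{-1/3}+(d/N)^{1/2}+(d/UN)^{1/3}$ |
| Arbitrary input-dependent review | $N^{-1/3}+(d/N)^{1/2}$ |

*Table 1: Rates given by Proposition 1. Each is tight up to universal constants under its assumptions.*

## 2 Preliminaries

### 2.1 Problem Setting

**Data Stream.** The pairs $(x_t,y_t)$, $t\le T$, are i.i.d. With probability $\gamma$, we have $y_t=0$ (OOD) and $x_t\sim\mathcal D_0$. Otherwise $y_t=1$ (ID) and $x_t\sim\mathcal D_1$. An *instance* is a triple $(\mathcal D_0,\mathcal D_1,\gamma)$ with $\gamma\in[\gamma_0,2\gamma_0]$. The learner knows $T$ and $\gamma_0$ but not the instance. Before deployment it receives $n\ge0$ independent draws from $\mathcal D_1$.

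**Scoring Functions.** Let $\mathcal G$ be a finite class of scores on $\mathcal X$, and let $\Lambda$ be a finite set of thresholds containing $+\infty$. The class of *rules* is
$$\mathcal H=\{x\mapsto\mathbf 1\{g(x)>\lambda\}:g\in\mathcal G,\ \lambda\in\Lambda\},\qquad \log|\mathcal H|\le d.$$
A rule $h$ flags $x$ if $h(x)=0$. The rule $\mathbf 0$, given by $\lambda=+\infty$, flags everything.

**Policies.** Before seeing $x_t$, an *ASAT-type policy* chooses $g_t\in\mathcal G$, $\lambda_t\in\Lambda$ and an audit rate $p_t\in[0,1]$. It may use all past observations and private randomness. Let $h_t$ be the resulting rule. Flagged inputs are always reviewed, and the others are reviewed with probability $p_t$. The policy sees every $x_t$, but it sees $y_t$ only on review. An input $x$ thus passes unreviewed with probability
$$f_t(x)=(1-p_t)h_t(x).$$
An *update* is a round with $g_t\ne g_{t-1}$. Training, and changes of $\lambda_t$ and $p_t$, are free. A *general policy* may choose any $f_t:\mathcal X\to[0,1]$ in each round.

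**Population-level FPR and Workload.** Define
$$\mathrm{FPR}(f)=\mathbb E_{x\sim\mathcal D_0}f(x),\qquad v(f)=\mathbb E_{x\sim\gamma\mathcal D_0+(1-\gamma)\mathcal D_1}f(x).$$
The human workload of $f$ is $1-v(f)$. A run is *safe* if $\mathrm{FPR}(f_t)\le\alpha$ for all $t\le T$. A policy is *$\delta$-safe* if, on every instance, its run is safe with probability at least $1-\delta$. The *excess workload* is
$$R=\Big(v^\star-\frac1T\sum_{t=1}^Tv(f_t)\Big)_+,\qquad v^\star=\max\{v(h):h\in\mathcal H,\ \mathrm{FPR}(h)\le\alpha\}.$$
We write $h^\star$ for a rule attaining $v^\star$.

Audited inputs receive the expert's label, so $\mathrm{FPR}(f_t)$ is the FPR of the system's outputs. ASAT constrains the larger quantity $\mathrm{FPR}(h_t)$, and our lower bounds apply to that requirement too. Under it, however, the worst-case excess workload for finite classes does not tend to zero (Remark 1).

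**Parameters.** Throughout, $\alpha,\gamma_0\in(0,1/4]$, $\delta\in(0,1/16]$, $d\ge2$, and $U\ge1$ is an integer. Put $b=\alpha\gamma_0$, $N=bT$ and $L=\log(1/\delta)$. Up to a factor of two, $N$ is the expected number of OOD inputs that the system may miss. Define
$$\varepsilon_\infty=(L/N)^{1/3}+(d/N)^{1/2},\qquad \varepsilon=\varepsilon_\infty+\big(d/(UN)\big)^{1/3}.$$
We write $\mu(f)=\mathbb E[f(x)\mathbf 1\{y=0\}]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 3 Methodology

We first describe PANEL, the ASAT-type policy that attains the lower bound. If $\varepsilon>1$, it flags everything. Assume from now on that $\varepsilon\le1$.

### 3.1 PANEL Workflow

Each rule has a *certificate* $u(h)\ge0$, which is *valid* if $\mu(h-\alpha)\le b\,u(h)$. Validity gives $\mathrm{FPR}(h)\le\alpha(1+u(h))$. Since $(1-u)(1+u)\le1$, the rule is then safe at any audit rate $p\ge\min\{1,u(h)\}$.

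PANEL also keeps an *anchor* $a$, its best rule so far, and an *active set* $\mathcal A$ of nearly as good rules. Let $K=4^I$ be the largest power of 4 not exceeding $\min\{U,1/\varepsilon\}$, and put $\kappa=K\varepsilon$. The stages are indexed by $i=I,I-1,\dots,0$, with
$$\varepsilon_i=4^i\varepsilon,\qquad\sigma_i=(5/2)^i\varepsilon,\qquad L_i=L+3(i+1).$$
Note that $\varepsilon\le\sigma_i\le\varepsilon_i\le\kappa\le1$. Stage $I$ reviews everything. Each stage $i<I$ deploys the anchor and a *panel* of $K_i=4^{I-i-1}$ active rules.

### 3.2 Selecting Scoring Functions

The panel should flag those OOD inputs that the anchor misses and a competing rule would catch. To find it, PANEL reviews everything for $\tau_i=\lceil K_id/b\rceil$ rounds. Starting from the uniform distribution $Q_1$ on $\mathcal A$, it computes $W_t(x)=Q_t\{h:h(x)=0\}$ and
$$Q_{t+1}(h)\propto Q_t(h)\big(1+\phi_t(h)\big),\qquad \phi_t(h)=\frac{\mathbf 1\{y_t=0\}\,a(x_t)\,(1-h(x_t))}{1+K_iW_t(x_t)}.\tag{1}$$
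A rule gains weight when it catches an OOD input that few others catch. The panel consists of $K_i$ independent draws from $\bar Q=\tau_i^{-1}\sum_{t\le\tau_i}Q_t$.

### 3.3 Learning Certificates

Each stage has $T_i$ *measurement rounds*, whose rules and audit rates are fixed when these rounds begin. Let $w(x)$ be the probability of reviewing $x$, averaged over them. For $f:\mathcal X\to[-1,1]$, define an upper confidence bound on $\mu(f)$ by
$$B(f;\eta,\ell)=\frac1{T_i}\sum_t(\xi_t+\eta\xi_t^2)+\frac{\ell}{\eta T_i},\qquad \xi_t=\frac{f(x_t)\mathbf 1\{x_t\text{ reviewed},\ y_t=0\}}{w(x_t)}.$$
The stage proposes the certificates
$$\tilde u_i(h)=\frac1b\Big[B(a-\alpha;\eta_i,L_i)+B(h-a;\eta_i',L_i+d)\Big]_+.\tag{2}$$
Here $\eta_I=\eta_I'=\sigma_I/2$. For $i<I$, we take $\eta_i=\sigma_i\varepsilon_i/2$ and $\eta'_i=\sigma_i\kappa/2$.

The first bound in (2) relies on audits, but it concerns a single number and needs no union bound. The second pays for the whole class, but it also draws on the inputs that the anchor and the panel flag.

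> **Algorithm 1: PANEL** (stopped after round $T$)
>
> Set $a=\mathbf 0$, $u(\mathbf 0)=0$, and $u(h)=\infty$ for $h\neq\mathbf 0$. For $i=I,\dots,0$:
>
> 1. If $i=I$, deploy $\mathbf 0$ for $T_I=\lceil\varepsilon T\rceil$ measurement rounds.
> 2. If $i<I$, select a panel using (1), and let $t_i=\lceil5^{-i-1}T/K_i\rceil$. Deploy $a$ for $K_it_i$ rounds and each panel member for $t_i$ rounds. Audit a deployed rule $h$ at rate $\min\{1,u(h)+\varepsilon_i\}$. These are the $T_i=2K_it_i$ measurement rounds.
> 3. Set $u\leftarrow\min\{u,\tilde u_i\}$. Let $\hat v_i(h)$ be the mean of $h(x_t)$ over the measurement rounds.
> 4. Let $a$ maximize $\hat v_i-u$ over $\mathcal H$. Let $\mathcal A$ consist of all rules within $\varepsilon_i$ of this maximum.
>
> Afterwards, deploy $a$ with audit rate $\min\{1,u(a)\}$.

## 4 Theoretical Analysis

Our main result gives the minimax excess workload in the setting of Section 2. Its proof is in Appendix B.

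**Proposition 1.** *There are universal constants $c,C>0$ such that the following hold.*

*a) For every class with $\log|\mathcal H|\le d$, PANEL is $\delta$-safe, makes at most $U$ updates, and uses no offline ID sample. On every instance,*
$$\mathbb ER\le C\min\Big\{1,\ \Big(\frac LN\Big)^{1/3}+\Big(\frac dN\Big)^{1/2}+\Big(\frac d{UN}\Big)^{1/3}\Big\}=C\min\{1,\varepsilon\}.$$

*b) Let $n\le N^{2/3}/b^2$. There is a class with $\log|\mathcal H|\le d$ for which every $\delta$-safe ASAT-type policy with at most $U$ updates has $\mathbb ER\ge c\min\{1,\varepsilon\}$ on some instance.*

*c) Let $n\le N^{2/3}/b^2$. There is a class with $\log|\mathcal H|\le d$ for which every $\delta$-safe general policy has $\mathbb ER\ge c\min\{1,\varepsilon_\infty\}$ on some instance.*

**Interpretation.** The first term pays for finding out how much OOD data goes unflagged, and it is present even with a single score. The second pays for choosing a score, and it is present even if every label is free. The third pays for the audits needed to evaluate scores that are never deployed. Only this term responds to updates. Writing
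$$U^\star=\min\big\{d/L,\ \sqrt{N/d}\big\},\qquad\text{we have}\qquad\varepsilon\asymp\varepsilon_\infty\,(1+U^\star/U)^{1/3}.$$
So, when $\varepsilon_\infty$ is small, order $U^\star$ updates are necessary and sufficient to match the rate of general policies. The number $U^\star$ is largest at $d=(L^2N)^{1/3}$, where it equals $(N/L)^{1/3}$. At that class size and constant $\delta$, one update gives the rate $N^{-2/9}$, while $U^\star$ updates give $N^{-1/3}$.

**Discussion.** With a constant audit rate $p$, as in ASAT, the worst-case excess workload stays at least of order $p$. Part a) shows that the same architecture can drive it to zero. Part b) shows that no change of loss, confidence bound or data reuse improves on the rate $\varepsilon$. In particular, the optimal rate contains no $\log U$ penalty for updating.

The condition on $n$ holds for any fixed ID sample once $T$ is large. At the values $\alpha=0.05$, $\gamma_0=0.2$ and $T=10^5$ used by Yamada et al., it reads $n\le10^6$.

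**Proof Sketch.** For a), the certificates must be valid for all rules, but they need to be accurate only for $h^\star$. A panel of size $K_i$ leaves unflagged only $O(b/K_i)$ of the OOD mass that $h^\star$ catches and the anchor misses. This divides the variance due to auditing by $K_i$. Fourth-moment bounds let us sum over the stages without a logarithmic loss.

For the third term of b), we split the inputs into many cells, each slightly rich or slightly poor in OOD data. Each of about $e^{d/4}$ scores flags a fraction of order $1/U$ of the cells. One hidden score flags only rich cells, and all remaining cells are assigned at random. Because of this random background, a cell observed perfectly still gives at most one bit of evidence for the hidden score. We show that $U$ updates and a small audit budget rarely find a score that overlaps the hidden one substantially. The other scores are safe only under heavier auditing.

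## 5 Related Works

**FPR Control for OOD Detection.** Vishwakarma et al. (2024) introduced this feedback protocol and studied how long a fixed score takes to reach a nearly optimal threshold. Yamada et al. (2026) added score updates. Neither gives a lower bound on human work. The benchmark $v^\star$ comes from Neyman–Pearson classification, where square-root rates such as our second term are familiar (Scott and Nowak, 2005; Rigollet and Tong, 2011; Kalan and Kpotufe, 2024). Recent work studies the label cost of monitoring risk (Cao, 2026) and of comparing a model with its replacement through their disagreement (Balachandran, 2026). Our bound (2) also compares rules through their disagreement.

**One-sided Feedback.** Seeing the label under only one decision is known as apple tasting (Helmbold et al., 2000). The closest constrained result is due to Bechavod et al. (2019). They enforce a fairness constraint in every round, and prove a tight trade-off between regret $T^{2s}$ and constraint slack $T^{-s}$ for $s\in[1/4,1/2]$. The exponent of our first term reflects the same balance, as does the $T^{2/3}$ regret of partial monitoring (Cesa-Bianchi et al., 2006). Bechavod et al. may draw a new classifier in every round, so updates play no role there. What is new here is the third term, the additive separation of the first two, and tightness in all parameters under an exact FPR constraint.

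**Exploration with Few Policies.** In contextual bandits, uniform exploration gives average regret $(d/T)^{1/3}$ (Langford and Zhang, 2007). Randomizing over nearly optimal policies gives about $(d/T)^{1/2}$ (Dudík et al., 2011), and PANEL builds on this idea. Agarwal et al. (2014) use distributions on about $\sqrt{T/d}$ policies and show that their variance constraints require this support size. That anticipates one branch of $U^\star$, although it is not a regret lower bound for arbitrary algorithms. Ruan et al. (2021) study policy switches under a linear reward model.

Several of our tools are standard. Update (1) and the second-order correction in $B$ follow the Prod algorithm of Cesa-Bianchi et al. (2007). Pessimistic estimates that need to cover only the comparator are used in offline policy learning (Gabbianelli et al., 2024). Lemma 7 is the usual random construction of a list-recoverable code (see Vadhan, 2012).

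## 6 Conclusion

For stationary streams and finite score classes, under the assumptions of Proposition 1, we determined the minimax human workload of ASAT-type detection up to constants. A score update changes which inputs are labeled, so it serves as exploration as well as improvement. This effect removes the audit cost of learning the score at the rate $U^{-1/3}$, and no method of this design removes it faster in the worst case.

## 7 Limitations and Future Work

**Worst-case Classes and Constants.** The lower bounds use constructed classes, and the constants are far from sharp. They do not predict the best update frequency on a given benchmark. We report no experiments.

**Computation and Prior Knowledge.** PANEL enumerates $\mathcal H$ and uses $T$ and $\gamma_0$. We do not treat infinite classes, implementations based on a training oracle, or distribution shift.

**Very Large ID Samples.** Parts b) and c) restrict $n$. When $\mathcal D_1$ is known very accurately, unlabeled inputs carry information about $\mathcal D_0$. We do not determine the rate in that regime.

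# Appendix

Appendix A collects the notation. Appendix B proves the upper bound and then the lower bounds.

## A Glossary

| Symbol | Meaning |
|---|---|
| $b,\ N,\ L$ | $\alpha\gamma_0$, $bT$, $\log(1/\delta)$ |
| $\mu(f),\ v(f)$ | OOD mass and total mass passed by $f$ |
| $R,\ v^\star,\ h^\star$ | excess workload, benchmark value, benchmark rule |
| $u,\ \tilde u_i$ | current certificates, certificates proposed in stage $i$ |
| $a,\ \mathcal A,\ K_i$ | anchor, active set, panel size |
| $\varepsilon_i,\ \sigma_i$ | tolerance and estimation error scale of stage $i$ |
| $\tau_i,\ T_i$ | numbers of panel selection rounds and measurement rounds |
| $w(x)$ | average review probability in the measurement rounds |

## B Proofs

**Proof Outline.** Lemmas 1–3 analyze one stage of PANEL and lead to part a). Lemmas 4, 6 and 9 give the three terms of the lower bound. We write $\|Z\|_4=(\mathbb EZ^4)^{1/4}$.

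### B.1 Upper Bound

The case $\varepsilon>1$ is trivial, so let $\varepsilon\le1$. The definition of $\varepsilon$ gives $L\le\varepsilon^3N$ and $d\le\min\{U,1/\varepsilon\}\,\varepsilon^3N$. Hence
$$L\le\varepsilon^3N,\qquad d\le\varepsilon^2N,\qquad d\le4K\varepsilon^3N=4\kappa\varepsilon^2N.\tag{3}$$
For the analysis, we extend the stream past $T$ if necessary, so that every stage is completed. We begin with the confidence bound.

**Lemma 1.** *Condition on everything before the measurement rounds of stage $i$. Let $f:\mathcal X\to[-1,1]$, $0<\eta\le\frac12\inf w$, and $V=\mu(f^2/w)$. Then $B=B(f;\eta,\ell)$ satisfies, for all $z\ge0$,*
$$\mathbb P\big(B<\mu(f)\big)\le e^{-\ell},\qquad\mathbb P\Big(B>\mu(f)+4\eta V+\frac{\ell+z}{\eta T_i}\Big)\le e^{-z}.$$

*Proof.* The $\xi_t$ are independent and $|\eta\xi_t|\le1/2$. Since $w$ is the average review probability, $\sum_t\mathbb E\xi_t=T_i\mu(f)$ and $\sum_t\mathbb E\xi_t^2=T_iV$. For $|s|\le1/2$, we have $e^{-s-s^2}\le1-s$ and $e^{s+s^2}\le1+s+4s^2$. So $X=\sum_t(\eta\xi_t+\eta^2\xi_t^2)$ satisfies
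$$\mathbb Ee^{-X}\le e^{-\eta T_i\mu(f)},\qquad\mathbb Ee^{X}\le e^{\eta T_i\mu(f)+4\eta^2T_iV}.$$
Both claims follow from Markov's inequality. ∎

Next we show that the panel covers any fixed active rule. Let $c(x)$ be the number of panel members that flag $x$.

**Lemma 2.** *Condition on everything before stage $i<I$. Suppose that $\mu(a)\le4b$ and $h\in\mathcal A$. Then $Z=\mu\big(a(1-h)/(1+c)\big)$ satisfies $\|Z\|_4\lesssim b/K_i$.*

*Proof.* Write $k=K_i$ and $\tau=\tau_i$, so that $kd/b\le\tau\le2kd/b$. The normalizing factor in (1) is at most $1+\mathbf 1\{y_t=0\}a(x_t)/k$. Since $Q_1(h)\ge e^{-d}$ and $Q_{\tau+1}(h)\le1$, the product $\Pi=\prod_{t\le\tau}(1+\phi_t(h))$ satisfies
$$\mathbb E\Pi\le e^d(1+4b/k)^\tau\le e^{9d}.$$

The conditional mean of $\phi_t(h)$ given earlier rounds is $\psi_t=\mu\big(a(1-h)/(1+kW_t)\big)$. Put $\Psi=\sum_t\psi_t$. Because $1/(1+\phi)\le1-\phi/2$ on $[0,1]$, successive conditioning gives $\mathbb E[e^{\Psi/2}/\Pi]\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\Psi/4}\le e^{9d/2}$, and so $\|\Psi\|_4\lesssim d$. By convexity, $\bar W=\tau^{-1}\sum_tW_t$ satisfies
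$$\mu\big(a(1-h)/(1+k\bar W)\big)\le\Psi/\tau.$$

Given the selection rounds, $c=c(x)$ is binomial with parameters $k$ and $\bar W=\bar W(x)$. For $\bar W>0$, shifting the index in the binomial sum gives
$$\mathbb E\frac1{(1+c)^4}\le\mathbb E\frac{24}{(c+1)(c+2)(c+3)(c+4)}\le\frac{24}{(k\bar W)^4}.$$
The left side is also at most 1, so $\|1/(1+c)\|_4\le5/(1+k\bar W)$. By Minkowski's integral inequality, the conditional $L^4$ norm of $Z$ is at most $5\Psi/\tau$. Hence $\|Z\|_4\lesssim d/\tau\le b/k$. ∎

For $i<I$, the construction gives $w\ge\varepsilon_i$. It also gives $w\ge c/(2K_i)\ge2c\,\varepsilon_i$, because $K_i\varepsilon_i=\kappa/4\le1/4$. The anchor is deployed in half of the measurement rounds. Therefore
$$w\ge\varepsilon_i(1+c)\ \text{ everywhere},\qquad w\ge1/2\ \text{ where }a=0.\tag{4}$$
In stage $I$ we have $w\equiv1$. So $\eta_i,\eta'_i\le\frac12\inf w$ in every stage, as Lemma 1 requires.

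We can now bound the error of a stage at $h^\star$. Define
$$\nu_i=\max_h|\hat v_i(h)-v(h)|,\qquad Y_i=\tilde u_i(h^\star)+2\nu_i.$$
Let $E_I$ be the sure event. For $i<I$, let $E_i$ be the event that, when stage $i$ begins, all certificates are valid and $h^\star\in\mathcal A$.

**Lemma 3.** *For every $i$, we have $\|\nu_i\|_4\lesssim\sigma_i$ and $\|Y_i\mathbf 1_{E_i}\|_4\lesssim\sigma_i$.*

*Proof.* Hoeffding's inequality and a union bound give $\|\nu_i\|_4\lesssim\sqrt{d/T_i}$. By (3), $d/T_i\lesssim5^i\varepsilon^2$ for $i<I$, and $d/T_I\lesssim4^I\varepsilon^2$. Since $\sigma_i^2=(25/4)^i\varepsilon^2$, the first claim follows.

Now condition on a history in $E_i$. Put $V=\mu((a-\alpha)^2/w)$ and $V'=\mu((h^\star-a)^2/w)$. We have $\mu(a-\alpha)+\mu(h^\star-a)=\mu(h^\star-\alpha)\le0$. Applying Lemma 1 given the panel, and then averaging over the panel, yields
$$b\,\|\tilde u_i(h^\star)\|_4\lesssim\eta_i\|V\|_4+\eta_i'\|V'\|_4+\frac{L_i}{\eta_iT_i}+\frac{L_i+d}{\eta'_iT_i}.\tag{5}$$
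We show that each term is $\lesssim b\sigma_i$. Note that $\mu(h^\star)\le\alpha\gamma\le2b$ and $L_i\lesssim(i+1)\varepsilon^3N$.

*Case $i=I$.* Here $a=\mathbf 0$ and $w\equiv1$, so $V,V'\le2b$. This bounds the first two terms. The last two are bounded because $\sigma_I^2bT_I\ge(25/4)^I\varepsilon^3N$, while $L_I+d\lesssim4^I\varepsilon^3N$.

*Case $i<I$.* The rule $\mathbf 0$ always has $\hat v-u=0$, so the anchor has $u(a)\le1$. Validity then gives $\mu(a)\le\alpha\gamma+b\le4b$. By (4), and Lemma 2 with $h=h^\star$,
$$V\le\frac{\mu(a)}{\varepsilon_i}+2\alpha^2\gamma\lesssim\frac b{\varepsilon_i},\qquad\|V'\|_4\le2\mu(h^\star)+\frac{\|Z\|_4}{\varepsilon_i}\lesssim\frac b\kappa.$$
This bounds the first two terms. Also $\sigma_i^2bT_i\gtrsim(5/4)^i\varepsilon^2N$. By (3) and $\varepsilon_i,\kappa\ge\varepsilon$, the last two terms divided by $b\sigma_i$ are
$$\lesssim\frac{(4/5)^i}{\varepsilon^2N}\Big(\frac{L_i}{\varepsilon}+\frac d\kappa\Big)\lesssim(i+1)(4/5)^i\lesssim1.\qquad∎$$

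**Proof of Proposition 1a).** *Updates.* Deploying $\mathbf 0$ needs no update. So the number of updates is at most
$$1+\sum_{i<I}(K_i+1)=1+I+(4^I-1)/3\le4^I\le U.$$

*Safety.* By Lemma 1 and a union bound over $\mathcal H$, stage $i$ proposes an invalid certificate with probability at most $2e^{-L_i}$. These probabilities sum to less than $\delta$. If all certificates are valid, every round is safe.

*Workload.* Let $u_i$ denote the certificates after stage $i$, and define
$$\Gamma_i=\Big(v^\star-\max_h\,[v(h)-u_i(h)]\Big)_+.$$
The following facts hold on every run.

1. Certificates only decrease, so $\Gamma_i\le\Gamma_j\le Y_j$ whenever $j\ge i$.
2. Every rule active after stage $i$ has $v(h)-u_i(h)\ge v^\star-\Gamma_i-\varepsilon_i-2\nu_i$.
3. If $\Gamma_i>0$ and $Y_i\le\varepsilon_i$, then $h^\star$ is active after stage $i$. Indeed, $\max(\hat v_i-u_i)<v^\star+\nu_i$, while $\hat v_i(h^\star)-u_i(h^\star)\ge v^\star+\nu_i-Y_i$.

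Call stage $j$ *bad* if $Y_j>\varepsilon_j$ or it proposes an invalid certificate. Suppose $\Gamma_i>0$. If no stage $j\ge i$ is bad, then $\Gamma_i\le\varepsilon_i$. Otherwise let $j\ge i$ be the largest index of a bad stage. Facts 1 and 3 imply that $E_j$ holds, and
$$\Gamma_i\le Y_j\le\mathbf 1_{E_j}Y_j^4/\varepsilon_j^3+\varepsilon_j\mathbf 1\{\text{stage }j\text{ proposes an invalid certificate}\}.$$
We have $\sigma_j^4/\varepsilon_j^3=(625/1024)^j\varepsilon$ and $\varepsilon_je^{-L_j}\le(4/e^3)^j\varepsilon$. Summing over $j$ and using Lemma 3 gives $\mathbb E\Gamma_i\lesssim\varepsilon_i$.

Note that $v((1-p)h)\ge v(h)-p$. By fact 2, each measurement round of stage $i<I$ therefore has
$$v^\star-v(f_t)\le\Gamma_{i+1}+\varepsilon_{i+1}+2\nu_{i+1}+\varepsilon_i.$$
The right side is nonnegative and has mean $\lesssim\varepsilon_i$. After stage 0, the corresponding bound is $\Gamma_0+\varepsilon_0+2\nu_0$, with mean $\lesssim\varepsilon$. Every other round costs at most 1. Hence
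$$T\,\mathbb ER\lesssim T_I+\sum_{i<I}\tau_i+\sum_{i<I}T_i\varepsilon_i+\varepsilon T\lesssim\varepsilon T+\frac{Kd}b+I+1.$$
By (3) and $K\le1/\varepsilon$, we have $Kd/b\le\varepsilon T$. Also $I+1\le K\le Kd/b$. Thus $\mathbb ER\lesssim\varepsilon$. ∎

### B.2 Lower Bounds

All scores below take values in $\{0,1\}$, and $\Lambda=\{1/2,+\infty\}$. So $\mathcal H=\mathcal G\cup\{\mathbf 0\}$. We start with the cost of safety, which follows from a two-point argument.

**Lemma 4.** *For a class with one score, and for any $n$, every $\delta$-safe general policy has $\mathbb ER\gtrsim\min\{1,(L/N)^{1/3}\}$ on some instance.*

*Proof.* Let $\mathcal X=\{0,1\}$ and $g(x)=x$. Under $P$, the pairs $(x,y)=(0,0),(1,0),(1,1)$ have masses $\gamma_0-b$, $b$ and $1-\gamma_0$. Put $\Delta=\min\{1,(L/(3N))^{1/3}\}$. Obtain $P'$ by moving mass $b\Delta$ from $(1,1)$ to $(1,0)$. Both are instances, and they share $\mathcal D_1$ and the law of $x$.

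Let $q_t=1-f_t(1)$. Safety under $P'$ requires $(1-q_t)(1+\Delta)\le1+\alpha\Delta$, which forces $q_t\ge3\Delta/8$. So the event $E=\{\sum_tq_t\le\Delta T/4\}$ has $P'(E)\le\delta$.

Stop the experiment when the policy announces a $q_t$ that takes the running sum above $\Delta T/4$. The stopped record determines $E$. Bounding Kullback–Leibler (KL) divergence by $\chi^2$ divergence, a completed round contributes at most
$$q_t(b\Delta)^2\Big(\frac1b+\frac1{1-\gamma_0-b}\Big)\le2q_tb\Delta^2.$$
By the chain rule, the stopped record has $\mathrm{KL}(P\|P')\le N\Delta^3/2\le L/6$. If $P(E)\ge1/2$, data processing would give $\mathrm{KL}(P\|P')\ge L/2-\log2\ge L/4$. Hence $P(E)<1/2$.

Under $P$, we have $v^\star=1-\gamma_0+b$, and a safe round has $v(f_t)\le v^\star-(1-\gamma_0)q_t$. So $R\ge3\Delta/16$ with probability at least $1/2-\delta$. ∎

**Remark 1.** Suppose instead that $\mathrm{FPR}(h_t)\le\alpha$ is required for all $t$, with probability $1-\delta$. Under $P'$, for any $\Delta>0$, the nonzero rule may then be deployed with probability at most $\delta$. Letting $\Delta\to0$ gives the same under $P$. Thus $\mathbb ER\ge\frac34(1-\delta)$ for every $T$.

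Lemma 4 proves parts b) and c) when $N\le L$. From now on, assume $N>L$ and $n\le N^{2/3}/b^2$.

**Hard Instances.** The other two terms use a common family. Fix integers $1\le m\le M$ and $\Delta\in(0,1/2]$. Let $\mathcal X=\{\bot\}\cup([M]\times\{\pm1\})$, and set
$$\omega=\frac b{2M-m(1+\Delta)},\qquad z=\frac{1-\gamma_0}{2M}.$$
For $\theta\in\{\pm1\}^M$, define the law of $(x,y)$ by
$$P_\theta((j,s),0)=\omega(1+s\theta_j\Delta),\qquad P_\theta((j,s),1)=z-\omega s\theta_j\Delta,\qquad P_\theta(\bot,0)=\gamma_0-2M\omega.$$
We have $b/(2M)\le\omega\le2b/M$ and $\omega/z\le16b/3\le1/3$. So $P_\theta$ is an instance with $\gamma=\gamma_0$, and a round is safe exactly when $\mu(f_t)\le b$. Each cell $(j,s)$ has total mass $\pi=\omega+z\ge3/(8M)$. In particular, the law of $x$ does not depend on $\theta$.

**Lemma 5.** *Let the data consist of $r$ labeled draws from $P_\theta$ and the $n$ offline ID draws. Put $\beta=9\Delta\sqrt{(br+N^{2/3})/M}$.*

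*a) Flipping one coordinate of $\theta$ changes the law of the data by at most $\beta$ in total variation.*

*b) Under the uniform prior, the coordinates of $\theta$ are independent given the data. Let $q_j$ be the posterior probability that $\theta_j=1$. Then $\mathbb E_\theta(2q_j-1)_+\le\beta$ for every $\theta$ with $\theta_j=1$.*

*Proof.* Exchanging two masses $A(1\pm s)$ with $0\le s\le1/2$ contributes $2As\log\frac{1+s}{1-s}\le8As^2$ to the KL divergence. A labeled draw therefore contributes at most $8\omega\Delta^2(1+\omega/z)\le22b\Delta^2/M$. An ID draw contributes at most $4(\omega\Delta/z)^2/M\le144b^2\Delta^2/M$. Since $b^2n\le N^{2/3}$, Pinsker's inequality gives a).

The likelihood is a product of factors that each involve at most one coordinate of $\theta$. This gives independence. It also gives $q_j=\zeta_j/(1+\zeta_j)$, where $\zeta_j$ is the likelihood ratio of $\theta_j=1$ against $\theta_j=-1$. Thus $(2q_j-1)_+\le(1-1/\zeta_j)_+$. When $\theta_j=1$, the mean of the right side is the total variation distance in a). ∎

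The cost of choosing a score now follows by Assouad's method.

**Lemma 6.** *For some class with $\log|\mathcal H|\le d$, every $\delta$-safe general policy has $\mathbb ER\gtrsim\min\{1,\sqrt{d/N}\}$ on some instance.*

*Proof.* Take $M=m=\lfloor d\rfloor$ and $\Delta=\min\{1/2,\sqrt{M/N}/26\}$. For each $\vartheta\in\{\pm1\}^M$, include the score that flags exactly $\bot$ and the cells $(j,\vartheta_j)$. Then $|\mathcal H|=2^M+1\le e^d$. Every nonzero rule has value $M\pi$, and the rule with $\vartheta=\theta$ has $\mu=b$. So $v^\star=M\pi$.

Let $f=T^{-1}\sum_tf_t$ and $o=P_\theta(\bot,0)f(\bot)$. Define
$$S=\sum_j\big[1-f(j,1)-f(j,-1)\big],\qquad A=\sum_j\big[1+f(j,\theta_j)-f(j,-\theta_j)\big].$$
Direct calculation gives $\mu(f)=b+o-\omega S+\omega\Delta A$ and $v^\star-v(f)=\pi S-o$. On a safe run $\mu(f)\le b$, so $S\ge o/\omega+\Delta A$. Since $\pi\ge\omega$, we get $R\ge\pi\Delta A$.

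Let $\hat\theta_j$ minimize $f(j,\cdot)$. The $j$th term of $A$ is nonnegative, and it is at least 1 if $\hat\theta_j\neq\theta_j$. Lemma 5a) with $r=T$ gives $\beta\le9\Delta\sqrt{2N/M}\le1/2$. So, for uniform $\theta$, each $\hat\theta_j$ is wrong with probability at least $1/4$. Therefore $\mathbb ER\ge\pi\Delta M(1/4-\delta)\ge9\Delta/128$. ∎

**The Update Term.** Set
$$m=\lfloor d\rfloor,\qquad k=2\cdot10^6\,U,\qquad M=km,\qquad\rho_0=\big(m/(kN)\big)^{1/3}.$$
Then $\rho_0\asymp(d/(UN))^{1/3}$. If $k>m$, then $\rho_0<N^{-1/3}$. If $k^2m>N$, then $\rho_0<\sqrt{d/N}$. Lemmas 4 and 6 cover these cases, so in Lemmas 7–9 we assume
$$k\le m,\qquad k^2m\le N.\tag{6}$$
In particular, $m\ge2\cdot10^6$. Put
$$\rho=\rho_0/650,\qquad\Delta=k\rho,\qquad r=\lfloor\rho T\rfloor.$$
By (6), $\Delta\le1/650$ and $br+N^{2/3}\le2\rho_0N$. So Lemma 5 holds with
$$\beta\le9k\rho\sqrt{2\rho_0N/(km)}=9\sqrt2\,\rho/\rho_0\le1/50.\tag{7}$$

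We need many scores such that any $U+1$ of them together overlap only a few others substantially.

**Lemma 7.** *Let $J=\lceil e^{m/4}\rceil$. There are $m$-element sets $S_1,\dots,S_J\subseteq[M]$ with the following property. For every $F\subseteq[M]$ with $|F|\le2Um$, fewer than $k$ indices $l$ satisfy $|F\cap S_l|>m/10$.*

*Proof.* Split $[M]$ into $m$ blocks of size $k$. Form each $S_l$ independently by taking one uniform element from each block. For fixed $F$, the overlap $|F\cap S_l|$ is a sum of independent indicators with mean $|F|/k\le10^{-6}m$. By the Chernoff bound, it exceeds $m/10$ with probability at most $(10^{-5}e)^{m/10}\le e^{-m}$. Take a union bound over $F$ and over sets of $k$ indices. Since $J\le e^{0.3m}$, the failure probability is at most $2^{km}J^ke^{-km}<1$. ∎

Fix such sets. The *planted prior* draws $l^\star$ uniformly from $[J]$, sets $\theta_j=1$ for $j\in S_{l^\star}$, and draws the other signs independently and uniformly.

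Consider the following game. A player receives the data of Lemma 5. It then adaptively queries at most $2Um$ distinct coordinates of $\theta$, learning each exactly. It *wins* if more than $m/10$ of the queried coordinates lie in $S_{l^\star}$.

**Lemma 8.** *Under the planted prior, every player wins with probability at most $1/4$.*

*Proof.* Let $\mathbb Q$ be the law of the game when $\theta$ is uniform. Given $l^\star=l$, the law of the game is $\mathbb P_l=\mathbb Q(\,\cdot\mid\theta\equiv1\text{ on }S_l)$. Let $A_l$ be the event that more than $m/10$ queries lie in $S_l$. By Lemma 7, $\sum_l\mathbb Q(A_l)\le k$.

Fix $l$. Let $\mathcal V_l$ consist of the player's random seed, the data, and the answers received before the query that makes $A_l$ occur. If there is no such query, include all answers. Then $\mathcal V_l$ determines $A_l$, and it reveals at most $m/10$ coordinates of $S_l$.

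Under $\mathbb Q$, the signs are independent given the data, and each query depends only on what has already been seen. So, given $\mathcal V_l$, the unrevealed signs are still independent, with probabilities $q_j$. By Bayes' rule, the likelihood ratio of $\mathcal V_l$ is
$$\frac{d\mathbb P_l}{d\mathbb Q}=2^m\,\mathbb Q(\theta\equiv1\text{ on }S_l\mid\mathcal V_l)\le2^{m/10}\prod_{j\in S_l}\max\{1,2q_j\}\le2^{m/10}e^{X_l},$$
where $X_l=\sum_{j\in S_l}(2q_j-1)_+$.

By Lemma 5b), (7) and Markov's inequality, $\mathbb P_l(X_l>m/10)\le1/5$. When $X_l\le m/10$, the likelihood ratio is at most $e^{0.17m}$. Hence $\mathbb P_l(A_l)\le1/5+e^{0.17m}\mathbb Q(A_l)$. Averaging over $l$ bounds the winning probability by
$$1/5+e^{0.17m}k/J\le1/5+me^{-0.08m}\le1/4.\qquad∎$$

It remains to turn a policy with a small workload into a player who usually wins. This is the step that uses the uniformity of audits.

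**Lemma 9.** *Under (6), there is a class with $\log|\mathcal H|\le d$ for which every $\delta$-safe ASAT-type policy with at most $U$ updates has $\mathbb ER\ge\rho/96$ on some instance.*

*Proof.* For $l\in[J]$, let the score $g^{(l)}$ flag exactly $\bot$ and the cells $(j,1)$ with $j\in S_l$. Then $|\mathcal H|\le J+1\le e^d$, and
$$v(g^{(l)})=(2M-m)\pi\ge\frac38,\qquad\mu(g^{(l)})=b+\omega\Delta\Big(m-\sum_{j\in S_l}\theta_j\Big).$$
Draw $\theta$ from the planted prior. The rule $g^{(l^\star)}$ has $\mu=b$, so $v^\star=(2M-m)\pi$. Record any round with $\lambda_t=+\infty$ as having $p_t=1$, which changes nothing. Then $R=v^\star\bar p$, where $\bar p=T^{-1}\sum_tp_t$.

*Scores far from the planted one need audits.* Call the draw *typical* if every $l$ with $|S_l\cap S_{l^\star}|\le m/10$ has $\sum_{j\in S_l}\theta_j\le0.9m$. By Hoeffding's inequality, this fails with probability at most $Je^{-0.32m}\le1/16$. On a typical draw, every such $l$ has
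$$\mu(g^{(l)})\ge b+\frac b{2M}\cdot\frac{\Delta m}{10}=b\Big(1+\frac\rho{20}\Big).$$
It is then safe only at audit rates of at least $\rho/21$. So, if the draw is typical, the run is safe and $\bar p<\rho/21$, then some deployed score $g^{(l)}$ has $|S_l\cap S_{l^\star}|>m/10$.

*Simulation.* A player can run the policy as follows. It gives the policy the ID sample. Whenever a score $g^{(l)}$ is deployed, it queries all coordinates of $S_l$ not yet queried. This takes at most $(U+1)m\le2Um$ queries. In each round, it first tosses the audit coin, which lands heads with probability $p_t$ independently of the input.

- On heads, it gives the policy the next of its $r$ labeled draws. If none is left, it stops.
- On tails, it draws $x_t$ from the known law of $x$. If $x_t$ is flagged, it is either $\bot$ or a cell whose sign has been queried. The player can then draw its label from the correct conditional law.

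This simulation can be coupled to a real run so that the two agree until the player stops. In the real run, the number of heads has mean $T\,\mathbb E\bar p$. So it exceeds $r=\lfloor\rho T\rfloor$ with probability at most $\mathbb E\bar p/\rho$. Also $\mathbb P(\bar p\ge\rho/21)\le21\,\mathbb E\bar p/\rho$.

The player wins unless one of these two events occurs, the run is unsafe, or the draw is not typical. Lemma 8 therefore gives
$$\frac14\ge1-\frac{22\,\mathbb E\bar p}{\rho}-\frac1{16}-\frac1{16}.$$
Thus $\mathbb E\bar p\ge\rho/36$, and $\mathbb ER\ge\rho/96$ on average over the prior. Some instance attains at least this average. ∎

**Proof of Proposition 1b) and c).** For c), use the class from Lemma 4 or Lemma 6, according to which term of $\varepsilon_\infty$ is larger. ASAT-type policies are general policies, so this also proves b) when $(d/(UN))^{1/3}\le\varepsilon_\infty$. It proves b) as well when (6) fails, since then $(d/(UN))^{1/3}\lesssim\varepsilon_\infty$. In the remaining case, Lemma 9 gives $\mathbb ER\gtrsim(d/(UN))^{1/3}\ge\varepsilon/2$. ∎
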